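\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\diag{\mathrm{diag}}

\begin{document}

\title{Joint Subset Privacy: A Trusted Publisher Can Obfuscate the Whole Urn at Full Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subset privacy protects a categorical record by releasing a random set that contains it and carries no other information. Drawing these sets one individual at a time inflates the variance of estimation. We show that the inflation disappears for a trusted publisher who releases one random set of data sets. We require this release to be subset private for each individual, with at least $k$ of the $p$ categories left possible, even given all the other records.

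For fixed $2\le k\le p-1$, we construct such releases from which the population distribution is estimated with the asymptotic covariance of the raw data. When $p-k\ge\ln p$, we prove that the sample size needed for $L_1$ error $\alpha\le1/30$ has exact order $p/\alpha^2+p^2/((p-k)\alpha)$, against $kp^2/((p-k)\alpha^2)$ for individual releases. These two results use random unions of product sets, for which we give no fast algorithm. A simple explicit mechanism already attains the optimal threshold for uniform $L_1$ consistency, for every $k$.
\end{abstract}

\begin{IEEEkeywords}
Asymptotic efficiency, Categorical data, Data publishing, Minimax lower bound, Subset privacy.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} agency that publishes personal data may have to protect its respondents without making any false statement about them. Subset privacy, proposed by Wang and Ding~\cite{WD}, is designed for this situation. Each value in $\{1,\dots,p\}$ is replaced by a random subset containing it, drawn so that the subset reveals nothing beyond this membership. The same property is known as coarsening at random~\cite{HR}, and interval privacy~\cite{DD} is its counterpart for continuous data.

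The protection has a statistical cost. The estimators in~\cite{WD} have a larger asymptotic variance than the empirical distribution. For their uniform design, whose subsets have about $p/2$ elements, $L_1$ consistency from $n$ records is proved when $n\gg p^2\ln p$, whereas the raw data need only $n\gg p$. Wang and Ding point out that their general mechanism suits a publisher who holds the true values, and that subset privacy is vulnerable to side information. These two remarks lead to our question. Suppose that a publisher obfuscates the entire data set at once, and must remain subset private for each individual against an adversary who knows everyone else's record. How much of the cost is then necessary?

Several lines of work are related. For mechanisms that process individuals one at a time, a substantial cost follows from the theory of estimation under information constraints~\cite{ACT,BHO}. Interaction helps for skewed distributions~\cite{CKO}, but does not change the worst-case rate. Under central differential privacy~\cite{DMNS}, a publisher can attain full efficiency~\cite{Smith}, and the sample complexity of distribution estimation is known~\cite{DHS,ASZ}. Those mechanisms release perturbed statistics and are not subset private. Noiseless database privacy~\cite{Bhaskar} gives exact answers, but relies on the adversary's uncertainty about the other records. The noiseless privacy of~\cite{Farokhi} limits the number of outputs that one record can induce, which still allows an output to determine the record. The requirement that no record be determined is classical in query auditing~\cite{KMN}. We are not aware of earlier efficiency results for releases that meet this requirement given all other records and also reveal nothing beyond a true statement.

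\begin{example}[Urn with exceptions]\label{ex:urn}
Each of $n$ individuals draws a ball from an urn with four colors. The publisher announces a pair of colors for each individual, together with the statement: ``every ball has one of its two announced colors, except for at most $t_1$ black, $t_2$ red, $t_3$ green, and $t_4$ blue balls.'' An adversary who knows all balls but one cannot rule out either announced color of the remaining ball. When all $t_j$ are zero, this is a release of the kind studied in~\cite{WD}. Allowing exceptions lets the release carry information about the counts.
\end{example}

Our contributions are as follows. Throughout, $k$ is the number of categories that must remain possible for every individual, and $2\le k\le p-1$.
First, for fixed $p$ and $k$, we construct releases that attain the asymptotic covariance of the raw data. This holds even if at most one category may ever be ruled out for any individual.
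Second, we determine the optimal sample complexity in $L_1$ up to absolute constants when $p-k\ge\ln p$, and the threshold for uniform consistency for every $k$. In particular, hiding each record among half of the categories costs the publisher only a constant factor over the raw data, while it costs individual releases a factor of order $p$.
Finally, we show that simply publishing a set of frequency tables does not work: for fixed $p$ and $2k>p+1$, it cannot give $\sqrt n$-consistency.
The main new content is the constructions. The sample complexity lower bounds use established methods, credited where they appear.

Section~\ref{sec:form} formulates joint releases and their privacy guarantee. Section~\ref{sec:est} states the results on estimation, and Section~\ref{sec:table} applies them to contingency tables. Section~\ref{sec:con} closes with open questions. The longer proofs are in the Appendix.

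\section{Joint Subset Privacy}\label{sec:form}

\textbf{Notation}.
Let $[p]=\{1,\dots,p\}$, $\Omega=[p]^n$, and $r=p-k$. Thus $r\ge1$ is the number of categories that may be ruled out. For a data set $x\in\Omega$, let $h(x)=(h_1,\dots,h_p)$ be its vector of counts, and let $x^{i\to j}$ be $x$ with its $i$-th record replaced by $j$. For a distribution $w$ on $[p]$ and $b\subseteq[p]$, put $w(b)=\sum_{j\in b}w_j$. We write $\P_x$ when the data set is fixed at $x$, and $\P_w$ when the records are i.i.d.\ from $w$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Estimators may be randomized.

\subsection{Formulation of joint designs}

Following~\cite{WD}, a \emph{conditional design} on a finite set assigns weights $\mu_a\ge0$ to its nonempty subsets so that $\sum_{a\ni x}\mu_a=1$ for every element $x$. It releases a random set $A$ with
\begin{equation}\label{eq:flat}
\P_x(A=a)=\mu_a\one\{x\in a\}.
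\end{equation}
Under any prior, the posterior given $A=a$ is the prior restricted to $a$.

\begin{definition}[Local design]
In a \emph{local design of order $k$}, individual $i$ reports $A_i\subseteq[p]$ from a conditional design on $[p]$ whose sets have at least $k$ elements. This design may depend on $A_1,\dots,A_{i-1}$ and on a public random seed independent of the data.
\end{definition}

We now apply \eqref{eq:flat} to $\Omega$. Requiring only that $A$ be large would not protect anyone, since all its elements could agree in some record. For $a\subseteq\Omega$, define the \emph{section}
\[
a[i,x]=\{j\in[p]:x^{i\to j}\in a\}.
\]
It is the set of values that remain possible for record $i$ once the other records are known.

\begin{definition}[Joint design]
A set $a\subseteq\Omega$ is \emph{$k$-ambiguous} if $|a[i,x]|\ge k$ for all $x\in a$ and $i\in[n]$. A \emph{joint design of order $k$} is a conditional design on $\Omega$ supported on $k$-ambiguous sets.
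\end{definition}

A \emph{box} $b_1\times\dots\times b_n$ with all $|b_i|\ge k$ is $k$-ambiguous, and so is any union of $k$-ambiguous sets. Every local design is a joint design, with $A=A_1\times\dots\times A_n$. Nonempty $2$-ambiguous sets appear in multiclass learning under the name of pseudo-cubes~\cite{DS,Brukhim}, and larger $k$ appears in list learning~\cite{CP}.

We will describe designs through a \emph{label} $Y$ whose density under $\P_x$ has the form $\nu(y)\one\{x\in a(y)\}$. Then $A=a(Y)$ satisfies \eqref{eq:flat}, and the law of $Y$ given $A$ does not depend on $x$. An analyst can therefore simulate $Y$ from $A$, and we let estimators use $Y$.

\subsection{Quantification of privacy}

The publisher is trusted. The adversary sees the release and may know every record except that of its target. The next result shows that the target then has exactly the protection of a conditional design of~\cite{WD}.

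\begin{proposition}\label{prop:priv}
Consider a joint design of order $k$. Fix $i$ and all records other than $x_i$.
\begin{enumerate}
\item[(a)] The channel from $x_i$ to $B=A[i,x]$ is a conditional design on $[p]$ whose sets have at least $k$ elements. The law of $A$ given $B$ does not depend on $x_i$.
\item[(b)] Changing $x_i$ changes the law of $A$ by at most $2r/p$ in total variation.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For nonempty $b\subseteq[p]$, let $m_b=\sum_{a:a[i,x]=b}\mu_a$. When $x_i=j$, we have $B=b$ with probability $m_b\one\{j\in b\}$. Given $B=b$, a set $a$ with that section has probability $\mu_a/m_b$. This proves (a).

The total variation distance between the inputs $j$ and $l$ is $d(j,l)=\sum_b m_b\one\{j\in b,\,l\notin b\}$. Hence $\sum_l d(j,l)=\sum_{b\ni j}m_b(p-|b|)\le r$. Averaging $d(j,j')\le d(j,l)+d(j',l)$ over $l\in[p]$ proves (b).
\end{IEEEproof}

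The size, mutual information, and prediction leakages of~\cite{WD} can thus be evaluated on the channel in (a). As with local designs, an adversary who can already exclude values of the target's own record may narrow the section further.

\section{Parameter Estimation from a Joint Release}\label{sec:est}

\subsection{An explicit design}

The release of Example~\ref{ex:urn} can be drawn so that it satisfies \eqref{eq:flat}.

\begin{definition}[Exception design]\label{def:exc}
Independently for each $i$, draw a $k$-element set $D_i\subseteq[p]$ with probability proportional to $1$ if $x_i\in D_i$, and to $1/2$ otherwise. Let $N_j(x)=|\{i:x_i=j,\ j\notin D_i\}|$. Let $t_j=N_j(x)+G_j$, where the $G_j$ are independent and equal $g$ with probability $2^{-g-1}$, $g=0,1,\dots$. Release
\[
A=\{y\in\Omega:N_j(y)\le t_j\text{ for all }j\in[p]\},
\]
with label $(D_1,\dots,D_n,t_1,\dots,t_p)$.
\end{definition}

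The first step is the subset selection mechanism of local differential privacy~\cite{WangEtAl,YB}. The second adds one-sided noise, as in~\cite{OSDP}. Neither step is subset private alone, but their likelihoods cancel.

\begin{theorem}\label{thm:exc}
The exception design is a joint design of order $k$. With $\rho=r/(p+k)$, the estimator $\widehat w_j=(t_j-1)/(\rho n)$ is unbiased, and for every $w$,
\[
\E_w\|\widehat w-w\|_2^2\le\frac1{\rho n}+\frac{2p}{(\rho n)^2}.
\]
\end{theorem}

\begin{IEEEproof}
The normalizing constant $C$ in the law of $D_i$ does not depend on $x_i$. The probability of a label is therefore
\[
C^{-n}2^{-\sum_jN_j(x)}\prod_j2^{-(t_j-N_j(x))-1}\one\{N_j(x)\le t_j\}
=C^{-n}2^{-p-\sum_jt_j}\one\{x\in A\}.
\]
Moving record $i$ into $D_i$ increases no $N_j$, so $A[i,y]\supseteq D_i$ for all $y\in A$. Finally, $x_i\notin D_i$ has probability $(r/2)/(k+r/2)=\rho$. Hence $N_j$ is $\mathrm{Bin}(n,\rho w_j)$ under $\P_w$, while $G_j$ has mean $1$ and variance $2$.
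\end{IEEEproof}

\subsection{Full asymptotic efficiency}

We first record the cost of the designs in~\cite{WD}. Let $w$ have positive entries and put $\Sigma=\diag(w)-ww^{\mathrm T}$. Take an identifiable conditional design on $[p]$ whose sets have at least $k$ elements. Let $I$ and $I_0$ be the Fisher information matrices of one report and one raw record. Since $\sum_b\mu_b|b|=p$,
\begin{equation}\label{eq:mass}
\mathrm{tr}(I_0^{-1}I)=\sum_b\mu_b\frac{\one_b^{\mathrm T}\Sigma\one_b}{w(b)}=\sum_b\mu_b-1\le\frac rk ,
\end{equation}
where $\one_b$ is the indicator vector of $b$. There are $p-1$ parameters. For some linear function of $w$, the maximum likelihood estimator therefore has at least $k(p-1)/r$ times the asymptotic variance given by the raw data. This factor always exceeds $2$, and it equals $(p-1)^2$ when $k=p-1$.

The estimator of Theorem~\ref{thm:exc} also loses a factor, because it counts only a fraction $\rho$ of the records. Our first main result removes the loss.

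\begin{theorem}[Full efficiency]\label{thm:eff}
Fix $p$ and $k$ with $2\le k\le p-1$, and let $s_n/n^{1/(r+2)}\to\infty$. There are joint designs of order $k$ and estimators $T\in\R^p$ such that, uniformly in $x\in\Omega$ and $i\in[n]$,
\begin{enumerate}
\item[(a)] $T-h(x)=O_{\P_x}(s_n)$;
\item[(b)] $\P_x(A[i,x]=[p])\to1$.
\end{enumerate}
In particular, with $s_n=n^{2/5}$ and $\widehat w=T/n$, for every $w$,
\[
\sqrt n(\widehat w-w)\to N\bigl(0,\diag(w)-ww^{\mathrm T}\bigr)\quad\text{in distribution.}
\]
\end{theorem}

This is the limit law of the empirical distribution, so the covariance in \cite[Theorem~3]{WD} is improved all the way to the non-private efficiency bound. The designs do not depend on $w$. They satisfy \eqref{eq:flat} exactly and are $k$-ambiguous with probability one, for every $n$. By (b) and Proposition~\ref{prop:priv}, each individual's three leakages also tend to those of releasing nothing.

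The idea is to release a union of many random boxes. Suppose that each box rules out category $j$ for about a fraction $\beta$ of the individuals. The expected number of boxes containing $x$ is then proportional to $e^{-\beta h_j(x)}$. The probability that their union contains $x$ follows this exponential until it saturates at one. The point of saturation locates $h_j$ to within about $1/\beta$, which can be much smaller than $\sqrt n$. The proof has to do this for all categories without deleting too many values from any record, and then normalize the weights exactly.

\subsection{Extension to the high-dimensional case}

Let $n_{\rm loc}$ and $n_{\rm joint}$ be the least sample sizes at which some local, respectively joint, design of order $k$ admits an estimator with $\sup_w\P_w(\|\widehat w-w\|_1>\alpha)\le1/10$.

\begin{theorem}[Sample complexity]\label{thm:sc}
Let $2\le k\le p-1$ and $0<\alpha\le1/30$. Then
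\begin{equation}\label{eq:all}
n_{\rm loc}\asymp\frac{kp^2}{r\alpha^2},
\qquad
\frac p{\alpha^2}+\frac{p^2}{r\alpha}\lesssim n_{\rm joint}\lesssim\frac{p^2}{r\alpha^2}.
\end{equation}
If in addition $r\ge\ln p$, then
\begin{equation}\label{eq:sharp}
n_{\rm joint}\asymp\frac p{\alpha^2}+\frac{p^2}{r\alpha}.
\end{equation}
\end{theorem}

For $k\le p/2$, the order in \eqref{eq:sharp} is the non-private $p/\alpha^2$. In general, it is the optimal order under central differential privacy with $\varepsilon=r/p$~\cite{DHS,ASZ}. Thus, when $r\ge\ln p$, the only cost of joint subset privacy is the one forced by Proposition~\ref{prop:priv}(b).

\begin{corollary}\label{cor:cons}
Let $p$ and $k$ vary with $n$, with $2\le k\le p-1$. Estimation that is $L_1$ consistent uniformly in $w$ is possible under local designs if and only if $nr/(kp^2)\to\infty$, and under joint designs if and only if $nr/p^2\to\infty$. The exception design attains the latter threshold.
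\end{corollary}

For subsets containing half of the categories, the condition $n\gg p^2\ln p$ of \cite[Theorem~6]{WD} can therefore be improved exactly to $n\gg p^2$ by local designs, and exactly to $n\gg p$ by joint designs.

\subsection{Limits of publishing a set of tables}

A natural alternative to our constructions is to publish a set of count vectors that contains $h(x)$. Call a joint design \emph{symmetric} if each of its sets is invariant under permutations of the individuals. When $k$ is large, such designs are slower even than local ones.

\begin{theorem}\label{thm:sym}
Fix $p$ and $k\le p-1$ with $2k>p+1$, so that $r/(p-1)<1/2$. No sequence of symmetric designs of order $k$ admits estimators with $\widehat w-w=o_{\P_w}(n^{-r/(p-1)})$ at every $w$ with positive entries. In particular, none is $\sqrt n$-consistent at all such $w$.
\end{theorem}

\section{Contingency Table from a Joint Release}\label{sec:table}

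Suppose that each record consists of two variables with fixed numbers $p_1,p_2\ge2$ of categories. Treat the pair as one variable with $p=p_1p_2$. Apply Theorem~\ref{thm:eff} with $k=p-1$ and $s_n=n^{2/5}$, so that at most one cell is ever ruled out for any individual.

\begin{corollary}
Under independence with positive cell probabilities, and under alternatives within $O(n^{-1/2})$ of such a null distribution, Pearson's statistic computed from $T$ differs by $o_\P(1)$ from the one computed from the raw table. The two tests have the same asymptotic level and local power.
\end{corollary}

\begin{IEEEproof}
Pearson's statistic for a table $u$ with total $n$ is $\|\sqrt n\,\Phi(u/n)\|_2^2$, where the vector $\Phi$ of standardized residuals is smooth near the null distribution and vanishes there. Theorem~\ref{thm:eff}(a) is uniform in $x$, so $(T-h)/n=o_\P(n^{-1/2})$ under any sequence of distributions. Hence $\sqrt n\,\Phi(T/n)=\sqrt n\,\Phi(h/n)+o_\P(1)$, and $\sqrt n\,\Phi(h/n)=O_\P(1)$.
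\end{IEEEproof}

\section{Conclusion and Further Remarks}\label{sec:con}

For a fixed number of categories, the efficiency loss of subset privacy comes entirely from obfuscating individuals one at a time. A trusted publisher can avoid it while giving each individual the same form of guarantee, even given all other records.

Three questions remain open. First, for $r<\ln p$ our bounds on $n_{\rm joint}$ match for constant $\alpha$, but not uniformly in $\alpha$. Second, we do not claim that the error $s_n$ in Theorem~\ref{thm:eff} is optimal, and we do not know whether bounded error for the whole count vector is possible. Third, the sets behind Theorem~\ref{thm:eff} and \eqref{eq:sharp} are described by exponentially many boxes. It would be useful to match their accuracy with a release as simple as the exception design.

\appendices

\section{From Random Sets to Designs}

We write $\Pr$ for auxiliary randomness that is independent of the data. The following lemma turns approximate inclusion probabilities into an exact design. The approximation error becomes a small probability of receiving a failure label $\bot$, and does not affect the privacy guarantee.

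\begin{lemma}\label{lem:complete}
Let $\mathcal T$ be an affine subspace of $\R^p$ with Lebesgue measure, and let $f_x$, $x\in\Omega$, be probability densities on $\mathcal T$. For $t\in\mathcal T$, let $a_t$ be a random $k$-ambiguous set, possibly empty, and let $\kappa(t)\ge0$. Assume that $\kappa(t)$ and the law of $a_t$ are measurable in $t$. Suppose that $0<\eta\le r/p$ and
\[
(1-\eta)f_x(t)\le\kappa(t)\Pr(x\in a_t)\le f_x(t)\qquad\text{for all }x,t.
\]
Then there is a joint design of order $k$ with a label $T\in\mathcal T\cup\{\bot\}$ such that $\P_x(T=\bot)\le\eta p/r$ and
\begin{equation}\label{eq:dom}
\P_x(T\in dt,\,A=a)\le\kappa(t)\Pr(a_t=a)\one\{x\in a\}\,dt .
\end{equation}
In particular, $\P_x(T\in dt)\le f_x(t)\,dt$.
\end{lemma}

\begin{IEEEproof}
Put $c=1-\eta k/r>0$, $\delta=\eta p/r$, and $S(x)=\int\kappa(t)\Pr(x\in a_t)\,dt\in[1-\eta,1]$. Then $1-cS(x)$ lies between $\eta k/r$ and $\eta k/r+\eta=\delta$. Hence
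\[
\phi(x)=\frac{1-cS(x)}{\delta}\in[k/p,1].
\]
Let $J$ be a uniformly random set of $k$ residues modulo $p$, and let $U$ be independent and uniform on $[0,1]$. Define
\[
a_\bot=\Bigl\{x:\ \sum_ix_i\bmod p\in J\Bigr\}\cup\Bigl\{x:\ U\le\frac{p\phi(x)-k}{r}\Bigr\}.
\]
Every section of the first set, at any $x\in\Omega$, has exactly $k$ elements. So $a_\bot$ is $k$-ambiguous. Also,
\[
\Pr(x\in a_\bot)=\frac kp+\frac rp\cdot\frac{p\phi(x)-k}{r}=\phi(x).
\]
Define $\P_x(T\in dt,A=a)$ to be $c$ times the right side of \eqref{eq:dom}, and set
\[
\P_x(T=\bot,A=a)=\delta\Pr(a_\bot=a)\one\{x\in a\}.
\]
The total mass is $cS(x)+\delta\phi(x)=1$, and $x$ enters only through $\one\{x\in a\}$.
\end{IEEEproof}

On the event $T=\bot$, estimators take an arbitrary fixed value. Below, a \emph{geometric} number with mean $\lambda$ takes values in $\{0,1,\dots\}$ and has generating function $s\mapsto1/(1+\lambda(1-s))$. If that many independent trials each succeed with probability $q$, the number of successes is geometric with mean $\lambda q$. At least one trial therefore succeeds with probability $\psi(\lambda q)$, where
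\[
\psi(s)=\frac{s}{1+s}.
\]

\section{Proof of Theorem~\ref{thm:eff}}

Put $\beta=1/s_n$, so that $n\beta^{r+2}\to0$. We may assume $\beta\le1/(4p^2)$. Constants in this proof may depend on $p$.

\emph{Step 1: a random tree of boxes.}
Define $q_j$ and $\beta_j$ recursively for $j=1,\dots,p$. Let $q_j$ be the probability of at least $r$ successes among $j-1$ independent coins with success probabilities $1-e^{-\beta_1},\dots,1-e^{-\beta_{j-1}}$, and let $\beta_j=j\beta/(1-q_j)$. A union bound and induction give
\begin{equation}\label{eq:q}
q_j\le(2p^2\beta)^r\le\tfrac12,\qquad\beta_j\le2p\beta .
\end{equation}

Call a side of a box \emph{free} if it has more than $k$ elements. For $t\in\R^p$, build a tree whose root, at depth $0$, is the box $\Omega$. Each node at depth $j-1$ independently has a geometric number of children with mean $\lambda_j=e^{j\beta t_j}$. Each child is obtained from its parent by deleting category $j$ from each free side with probability $1-e^{-\beta_j}$, independently over sides and children. This layered structure resembles a superposition code~\cite{Cover}. Let $a_t$ be the union of the boxes at depth $p$. No side ever has fewer than $k$ elements, so $a_t$ is $k$-ambiguous.

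\emph{Step 2: the inclusion probability.}
For $z\in\R^p$, let
\[
g(z)=\Bigl(1+\sum_{j=1}^pe^{-u_j(z)}\Bigr)^{-1},\qquad u_j(z)=\sum_{l\le j}lz_l .
\]
We claim that, uniformly in $x\in\Omega$ and $t\in\R^p$,
\begin{equation}\label{eq:incl}
\Pr(x\in a_t)=(1+o(1))\,g\bigl(\beta(t-h(x))\bigr).
\end{equation}

Fix $x$ and $t$, and put $z=\beta(t-h(x))$. For a box $b\ni x$ at depth $j$, let $F_j(b)$ be the probability that some descendant at depth $p$ contains $x$. Thus $F_p=1$ and $F_0(\Omega)=\Pr(x\in a_t)$.

For a box $b\ni x$ at depth $j-1$, let $M_j(b)$ be the number of free sides $i$ with $x_i=j$. A child of $b$ contains $x$ with probability $e^{-\beta_jM_j(b)}$. Conditionally on this event, deletions are made as before, but only on the free sides with $x_i\ne j$. Let $B_0=\Omega,B_1,\dots,B_p$ be the Markov chain with these conditioned transitions. Its law does not depend on $t$. Writing $M_j=M_j(B_{j-1})$, we have
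\begin{equation}\label{eq:rec}
F_{j-1}(B_{j-1})=\psi\Bigl(\lambda_je^{-\beta_jM_j}\,\E[F_j(B_j)\mid B_{j-1}]\Bigr).
\end{equation}

In this chain the sides evolve independently. A side with $x_i=j$ is unaffected by the conditioning in the first $j-1$ steps, so it is still free at depth $j-1$ with probability $1-q_j$. Hence $M_j\sim\mathrm{Bin}(h_j,1-q_j)$ and $\beta_j\E M_j=j\beta h_j$. With $\xi_j=\beta_j(M_j-\E M_j)$, this gives
\[
\lambda_je^{-\beta_jM_j}=e^{jz_j-\xi_j}.
\]

Define $g_p=1$ and $g_{j-1}=\psi(e^{jz_j}g_j)$. Since $1/g_{j-1}=1+e^{-jz_j}/g_j$, we have $g_0=g(z)$. The function $\psi$ is increasing, and for $v\ge1$ it satisfies $\psi(vs)\le v\psi(s)$ and $\psi(s/v)\ge\psi(s)/v$. Put $\Xi_j=\sum_{l>j}|\xi_l|$, and note that $\xi_j$ is a function of $B_{j-1}$. Backward induction in \eqref{eq:rec}, using the Markov property, yields
\begin{equation}\label{eq:sandwich}
g_j\,\E[e^{-\Xi_j}\mid B_j]\le F_j(B_j)\le g_j\,\E[e^{\Xi_j}\mid B_j].
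\end{equation}

Let $v_n=n\max_jq_j\beta_j^2$. By \eqref{eq:q}, $v_n=O(n\beta^{r+2})\to0$. Since $h_j-M_j\sim\mathrm{Bin}(h_j,q_j)$, we have $\E\xi_j^2\le v_n$. For $|\theta|\le2p$ we have $|\theta|\beta_j\le1$, and so
\[
\E e^{\theta\xi_j}\le\exp\bigl(h_jq_j(e^{-\theta\beta_j}-1+\theta\beta_j)\bigr)\le e^{\theta^2v_n}.
\]
It follows that $\E\Xi_0^2\le p^2v_n$ and, by H\"older's inequality, $\E e^{2\Xi_0}\le2e^{4p^2v_n}$. Since $|e^{\pm\Xi_0}-1|\le\Xi_0e^{\Xi_0}$, the Cauchy--Schwarz inequality gives $\E e^{\pm\Xi_0}=1+O(\sqrt{v_n})$ uniformly in $x$. Taking $j=0$ in \eqref{eq:sandwich} proves \eqref{eq:incl}.

\emph{Step 3: the design and part (a).}
Let $H=\{z:\sum_jz_j=0\}$. For $z\in H$, with $u_0=0$,
\[
0=\sum_{j=1}^p\frac{u_j-u_{j-1}}j=\sum_{j<p}\frac{u_j}{j(j+1)}+\frac{u_p}p .
\]
All coefficients on the right are positive, and the map $z\mapsto u$ is injective. So for nonzero $z\in H$, some $u_j$ is negative. By compactness and homogeneity, $\max_j(-u_j)\ge c_0\|z\|_2$ on $H$ for some $c_0>0$. Hence $g(z)\le e^{-c_0\|z\|_2}$ on $H$, and $g$ is integrable there.

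Let $Z$ have density proportional to $g$ on $H$. Its law does not depend on $n$. Let $\mathcal T=\{t:\sum_jt_j=n\}$, and let $f_x$ be the density of $h(x)+Z/\beta$ on $\mathcal T$. By \eqref{eq:incl}, Lemma~\ref{lem:complete} applies with $\kappa$ constant in $t$ and with $\eta\to0$. For every $K>0$,
\[
\P_x\bigl(T=\bot\text{ or }\|T-h(x)\|_2>Ks_n\bigr)\le\eta p/r+\Pr(\|Z\|_2>K).
\]
This proves (a).

\emph{Step 4: part (b).}
Let $a_t'\subseteq a_t$ be the union of the boxes at depth $p$ whose $i$-th side is $[p]$. Keeping only the nodes with this side intact changes the mean number of children to $\lambda_je^{-\beta_j}$. The retained tree is thus the construction of Step~1 for the other $n-1$ records, with the same $\beta$ and with $t_j$ replaced by $t_j-1/(1-q_j)$. Removing record $i$ and making this replacement changes $z$ by $O(\beta)$. Since $\ln g$ is Lipschitz on $\R^p$, Step~2 gives
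\[
\Pr(x\in a_t')=(1-o(1))\Pr(x\in a_t)
\]
uniformly in $x$, $t$, and $i$. If $x\in a_t'$, then $a_t[i,x]=[p]$. By \eqref{eq:dom},
\[
\P_x(A[i,x]\ne[p])\le\frac{\eta p}r+\int\kappa\Pr(x\in a_t\setminus a_t')\,dt=o(1).
\]

Finally, $s_n=n^{2/5}$ is allowed because $r+2\ge3$. For this choice $T-h=o_\P(\sqrt n)$, and the multinomial central limit theorem gives the stated limit law. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:sc} and Corollary~\ref{cor:cons}}

\subsection{The upper bound in \eqref{eq:sharp}}

The constants in the tree construction depend on $p$. To control that dependence, we now treat the categories in parallel. Let
\[
\beta=\frac r{ep}(40np)^{-1/(r+1)},\qquad
\eta=n\binom p{r+1}\beta^{r+1}\le\frac1{40p}.
\]

For $t\in\R^p$, draw $p$ independent lists. List $j$ has geometric length with mean $e^{\beta t_j}$. Its entries are independent subsets of $[n]$, each containing every individual independently with probability $1-e^{-\beta}\le\beta$. Call a selection $(S_1,\dots,S_p)$ of one entry from each list \emph{admissible} if no individual lies in more than $r$ of the selected sets. Let $a_t$ be the union, over admissible selections, of the boxes
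\[
\prod_{i=1}^n\{j:i\notin S_j\}.
\]
All sides have at least $k$ elements, so $a_t$ is $k$-ambiguous.

Fix $x$. Call an entry of list $j$ \emph{true} if it contains no $i$ with $x_i=j$. This has probability $e^{-\beta h_j}$. The box of a selection contains $x$ exactly when all selected entries are true. The probability that every list has a true entry is
\[
\Psi=\prod_{j=1}^p\psi\bigl(e^{\beta(t_j-h_j)}\bigr).
\]
Given this event, select the first true entry of each list. These entries are independent, and each contains a given individual with probability at most $\beta$. By a union bound, the selection fails to be admissible with probability at most $\eta$. Therefore
\[
(1-\eta)\Psi\le\Pr(x\in a_t)\le\Psi .
\]

Take $\kappa(t)=(\beta/\pi)^p\exp\bigl(\beta(n-\sum_jt_j)/2\bigr)$, which does not depend on $x$. Because $\sum_jh_j=n$,
\[
\kappa(t)\Psi=\prod_{j=1}^p\frac{\beta}{2\pi\cosh(\beta(t_j-h_j)/2)}=:f_x(t).
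\]
This is the density of $h(x)+Z$, where the $Z_j$ are independent hyperbolic secant variables. From $2\cosh(s/2)\ge e^{|s|/2}$ we get $\E|Z_j|\le8/(\pi\beta)\le3/\beta$.

Apply Lemma~\ref{lem:complete} with $\mathcal T=\R^p$. The label is $\bot$ with probability at most $1/40$. By Markov's inequality, the event that $T\ne\bot$ and $\|T-h\|_1>120p/\beta$ also has probability at most $1/40$. Moreover, $\E_w\|h/n-w\|_1\le\sqrt{p/n}$. So with probability at least $9/10$,
\[
\|T/n-w\|_1\le20\sqrt{\frac pn}+120e\,\frac{p^2}{rn}(40np)^{1/(r+1)}.
\]

Now let $r\ge\ln p$. Since $p\ge3$, we have $r\ge2$, and $(40p)^{1/(r+1)}\le4e$. If $n\le p^9$, then $n^{1/(r+1)}\le e^9$. If $n>p^9$, then $p^2n^{1/(r+1)}/n\le p^2n^{-2/3}\le\sqrt{p/n}$. In both cases the error is $\lesssim\sqrt{p/n}+p^2/(rn)$, which proves the upper bound in \eqref{eq:sharp}.

\subsection{The upper bounds in \eqref{eq:all}}

For joint designs, Theorem~\ref{thm:exc} and $\rho\ge r/(2p)$ give
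\begin{equation}\label{eq:upj}
\E_w\|\widehat w-w\|_1\lesssim\sqrt{\frac{p^2}{rn}}+\frac{p^2}{rn}.
\end{equation}
For local designs, let $A_i$ be uniform among the $k$-element sets containing $x_i$, and use the moment estimator of~\cite{WD}. The inclusion probabilities are $\gamma_j=(k-1+rw_j)/(p-1)$. They sum to $k$, so $\sum_j\gamma_j(1-\gamma_j)\le kr/p$. Hence $\E_w\|\widehat w-w\|_2^2\le kp/(rn)$, and
\begin{equation}\label{eq:upl}
\E_w\|\widehat w-w\|_1\le\sqrt{\frac{kp^2}{rn}}.
\end{equation}
Markov's inequality gives both upper bounds.

\subsection{The lower bounds}

We use Assouad's method, with the coupling argument of~\cite{ASZ} for joint designs and a chi-square bound in the manner of~\cite{ACT,BHO} for local designs.

Let $m=\lfloor p/2\rfloor\ge p/3$ and $\tau=15\alpha\le1/2$. For $\sigma\in\{\pm1\}^m$, put
\[
w^\sigma_{2l-1}=(1+\tau\sigma_l)/p,\qquad w^\sigma_{2l}=(1-\tau\sigma_l)/p,
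\]
and put $w^\sigma_p=1/p$ if $p$ is odd. Let $P_\sigma$ be the law of everything the analyst observes, and let $\sigma^l$ be $\sigma$ with its $l$-th sign flipped. Let $V$ be the average, over $\sigma$ and $l$, of the total variation distance between $P_\sigma$ and $P_{\sigma^l}$.

Suppose that $\widehat w$ has the required accuracy. Estimate $\sigma_l$ by the sign of $\widehat w_{2l-1}-\widehat w_{2l}$. Each wrong sign contributes at least $2\tau/p$ to the $L_1$ error. So with probability at least $9/10$, at most $p/30\le m/10$ signs are wrong, and the expected number of wrong signs is at most $m/5$. By the two-point testing bound, the average of this expectation over $\sigma$ is at least $m(1-V)/2$. Hence $V\ge3/5$. We now bound $V$ from above in three ways.

\emph{Any design.}
We have $\chi^2(w^\sigma\|w^{\sigma^l})\le16\tau^2/p$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so data processing and Pinsker's inequality give $V^2\le8n\tau^2/p$. Thus $n\gtrsim p/\alpha^2$.

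\emph{Joint designs.}
The samples from $w^\sigma$ and $w^{\sigma^l}$ can be coupled to differ in $2n\tau/p$ records on average. Proposition~\ref{prop:priv}(b) gives $V\le4n\tau r/p^2$. Thus $n\gtrsim p^2/(r\alpha)$.

\emph{Local designs.}
Condition on the seed and the earlier reports, and let $\mu$ be the design of the next report. Flipping $\sigma_l$ changes $w^\sigma(b)$ by $2\tau/p$ if $b$ contains exactly one of $2l-1$ and $2l$, and leaves it unchanged otherwise. There are at most $\min(|b|,p-|b|)\le2|b|(p-|b|)/p$ such $l$. Also, $w^{\sigma^l}(b)\ge|b|/(2p)$. The sum over $l$ of the $\chi^2$ divergences for this report is therefore
\[
\sum_b\mu_b\sum_l\frac{(w^\sigma(b)-w^{\sigma^l}(b))^2}{w^{\sigma^l}(b)}
\le\frac{16\tau^2}{p^2}\sum_b\mu_b(p-|b|)
=\frac{16\tau^2}p\Bigl(\sum_b\mu_b-1\Bigr)
\le\frac{16\tau^2r}{pk},
\]
where we used $\sum_b\mu_b|b|=p$ and $|b|\ge k$. In the chain rule for $\mathrm{KL}(P_\sigma\|P_{\sigma^l})$, the past is averaged under $P_\sigma$ for every $l$. Hence $\sum_l\mathrm{KL}(P_\sigma\|P_{\sigma^l})\le16n\tau^2r/(pk)$. Pinsker's and Jensen's inequalities give $V^2\le24n\tau^2r/(kp^2)$. Thus $n\gtrsim kp^2/(r\alpha^2)$.

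This proves Theorem~\ref{thm:sc}. In Corollary~\ref{cor:cons}, sufficiency follows from \eqref{eq:upj} and \eqref{eq:upl}. Necessity follows by applying the lower bounds with each fixed $\alpha$ and then letting $\alpha\to0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sym}}

Let $a$ be $k$-ambiguous and let $x\in a$. A section with at least $k$ elements contains a category outside $[k-1]$. So any record with a value in $[k-1]$ can be moved outside $[k-1]$ without leaving $a$. By repeating this, we can lower the first $k-1$ counts to any prescribed smaller nonnegative values. The set $h(a)$ of count vectors occurring in $a$ therefore satisfies
\begin{equation}\label{eq:vol}
|h(a)|\ge\prod_{j<k}(h_j(x)+1).
\end{equation}

Give $w$ the uniform prior on the simplex. Then $h$ is uniform on all count vectors with total $n$. For a symmetric design, \eqref{eq:flat} shows that $h$ is uniform on $h(A)$ given $A$.

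Choose $\zeta>0$ so that $\P(\min_jh_j\ge\zeta n)\ge1/2$ for all large $n$. By \eqref{eq:vol}, $|h(A)|\ge(\zeta n)^{k-1}$ with probability at least $1/2$. A sup-norm ball of radius $s$ contains at most $(2s+1)^{p-1}$ count vectors with total $n$. For every estimator, conditioning on $A$ thus gives
\[
\P(\|n\widehat w-h\|_\infty\le s)\le\frac12+\frac{(2s+1)^{p-1}}{(\zeta n)^{k-1}}.
\]
Take $s=cn^{(k-1)/(p-1)}=cn^{1-r/(p-1)}$ with a small constant $c>0$. The right side is then at most $3/4$ for large $n$.

Suppose that $\widehat w-w=o_{\P_w}(n^{-r/(p-1)})$ at every $w$ with positive entries. Since $r/(p-1)<1/2$, the same holds for $h/n-w$. By dominated convergence, the left side tends to $1$, a contradiction. \hfill$\blacksquare$

\end{document}
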